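# On the Possible Learning Curves of Natural Policy Gradient and Mirror Descent-Like Methods for Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— In an irreducible average-reward MDP, Natural Policy Gradient (NPG) with exact value functions improves monotonically and satisfies a telescoped inequality. Together these give an $O(1/(\Delta T))$ rate, where $\Delta$ measures the mismatch between stationary distributions. We prove a complete converse. Given $\Delta\in(0,1)$, the step sizes and a bound on the initial divergence, a finite positive sequence is the sequence of optimality gaps of some MDP if and only if it has these two properties, with strict inequalities. Two states suffice if the rewards and the initial policy are unrestricted. Six actions, rewards in $[0,1]$ and the uniform initial policy suffice if $\Delta\le1/5$, the steps are nondecreasing, the initial gap is below $1/8$, and the inequality holds without its divergence term. The results hold for every steep mirror map that is continuous on the simplex. They give the exact worst-case error for a constant step size and, as the initial divergence vanishes, for every step-size schedule.**

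## I. Introduction

Natural Policy Gradient (NPG) [2] is a standard method for solving Markov decision processes (MDPs). In the tabular setting it is the mirror descent method (MDM) generated by the entropy, and its global convergence for discounted rewards is well understood [3]–[5]. Murthy and Srikant [1] proved global convergence for average-reward MDPs in which every policy is irreducible. Let $e_k$ be the optimality gap after $k$ iterations with step size $\beta$. Their proof shows that $e_k$ is nonincreasing and that

$$\sum_{k<t}e_k\le\frac{W(\pi_0)}{\beta}+\frac{e_0-e_t}{\Delta}\qquad\text{for every }t. \tag{1}$$

Here $W(\pi_0)$ is a weighted divergence between an optimal policy and the initial one. The constant $\Delta$ is a lower bound on the ratio of any policy's stationary distribution to the optimal one. An $O(1/(\Delta T))$ rate follows.

There are reasons to expect better. As $\beta\to\infty$, a single NPG update becomes a policy iteration update, which multiplies the gap by at most $1-\Delta$. Moreover, on each fixed MDP the convergence is linear, with instance-dependent constants [6], [7].

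We show that monotonicity and (1) are nevertheless the only constraints that $\Delta$, $W(\pi_0)$ and $\beta$ place on the gaps. All our results concern exact evaluation and a finite number $T$ of iterations, and the MDPs we build depend on the prescribed gaps.

(i) For $0<\Delta<1$, every strictly decreasing positive sequence that satisfies (1) strictly is attained exactly (Theorem 4). A weighted form of (1) plays the same role for arbitrary step sizes. The MDP has two states, unnormalized rewards and a chosen initial policy.

(ii) Suppose $\Delta\le1/5$ and the steps are nondecreasing. Then every such sequence that has $e_0<1/8$ and does not need the term $W(\pi_0)$ is attained from the uniform policy, with six actions and rewards in $[0,1]$ (Theorem 7). Its plateaus are thus created by the algorithm and not by the initialization.

Worst-case analysis in these parameters therefore reduces to a linear program. For a constant step, its solution shows that the rate of [1] can be improved only by replacing $1$ with $1-\Delta$ in two places (Corollary 8).

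### A. Related Work

The necessity of our conditions is known, apart from strictness. It is the argument of [1], which appears for general mirror maps and varying steps in [6], and for discounted rewards in [4], [5]. Our contribution is sufficiency.

Arda and Eryilmaz [6] obtain the rate $(1-\Delta)^T$ when $\beta_{k+1}\ge\beta_k/(1-\Delta)$, with the mismatch measured along the iterates. Adapting Johnson, Pike-Burke and Rebeschini [8], they also give examples with $e_T\ge\frac12(1-\Delta)^Te_0$ for arbitrary steps. For finite-horizon MDPs, Barua and Khodadadian [9] prove a lower bound proportional to $\log|\mathcal A|/(\beta T)$. The first lower bound is exponentially small in $T$, and the second vanishes as $\beta$ grows. Neither decides whether the term $1/(\Delta T)$ is needed.

The form of our result follows the theorem of Greenbaum, Pták and Strakoš [10] that any nonincreasing residual curve is possible for GMRES. It is also in the spirit of exact performance estimation in convex optimization [11]. The delay line in Theorem 7 is a version of the usual chain that slows down policy iteration; see [8].

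Section II sets up the model and its link to discounted MDPs. Section III proves the two theorems and discusses their consequences and assumptions. Section IV concludes.

## II. Model and Preliminaries

We consider MDPs with finite state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $\mathbb P$ and reward $r$, in which every randomized policy $\pi$ induces an irreducible chain. We write $\pi(s)$ for the action distribution at $s$, $d^\pi$ for the stationary distribution and $J^\pi$ for the average reward. The relative value functions $Q^\pi$ and $V^\pi$ are defined up to an additive constant. The performance difference lemma [12], [1, Lemma 1] states that

$$J^{\pi'}-J^\pi=\sum_s d^{\pi'}(s)\,\langle Q^\pi(s,\cdot),\pi'(s)-\pi(s)\rangle. \tag{2}$$

An optimal policy $\pi^*$, possibly randomized, is fixed as part of each instance. We write $d^*=d^{\pi^*}$ and $J^*=J^{\pi^*}$.

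For each size of the action set, fix a mirror map $h$ that is continuous and strictly convex on the simplex and differentiable in its relative interior. We require $h$ to be *steep*: for every $\theta\in\mathbb R^{\mathcal A}$, the distribution

$$\mathsf M(\theta)=\operatorname*{argmax}_p\ \{\langle\theta,p\rangle-h(p)\}$$

has full support. Examples are the negative entropy, for which $\mathsf M$ is the softmax, and the Tsallis map $-\sum_a\sqrt{p_a}$.

The map $\mathsf M$ is continuous and onto the relative interior. Moreover, $\mathsf M(\theta)=\mathsf M(\theta')$ exactly when $\theta-\theta'$ is a constant vector. For $q=\mathsf M(\theta)$, the Bregman divergence is $D(p,q)=h(p)-h(q)-\langle\theta,p-q\rangle$. As in [1], let

$$W(\pi)=\sum_s d^*(s)\,D(\pi^*(s),\pi(s)).$$

Throughout, $0<\Delta<1$ and $\alpha=1-\Delta$.

### A. Relationship to Discounted Reward MDPs

Take a discounted MDP with discount factor $\alpha$, value functions $V^\pi_\alpha$ and $Q^\pi_\alpha$, and an initial distribution $\eta$ of full support. Its *restarted version* is the average-reward MDP with the same rewards and the kernel $\alpha\mathbb P(\cdot|s,a)+\Delta\eta$. Every policy is irreducible in the restarted version, and substitution in the Bellman equation gives

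$$J^\pi=\Delta\langle\eta,V^\pi_\alpha\rangle,\qquad Q^\pi=Q^\pi_\alpha. \tag{3}$$

Also $d^\pi\ge\Delta\eta$ for every $\pi$. If $\eta$ is invariant for an optimal policy $\pi^*$ of the discounted MDP, then $d^*=\eta$, and so $d^\pi\ge\Delta d^*$.

## III. Learning Curves of Average Reward MDM

Fix $T\ge1$ and positive step sizes $\beta_0,\dots,\beta_{T-1}$, and put $B_k=\sum_{j<k}\beta_j$. With the entropy and a constant step, the following is Algorithm 1 of [1].

**Algorithm 1** Average Reward MDM

Input: scores $\theta_0$, with $\pi_0(s)=\mathsf M(\theta_0(s,\cdot))$

for $k=0,\dots,T-1$

1: $\theta_{k+1}=\theta_k+\beta_kQ^{\pi_k}$

2: $\pi_{k+1}(s)=\mathsf M(\theta_{k+1}(s,\cdot))$ for all $s$

endfor

The *learning curve* of a run is the vector of gaps $(J^*-J^{\pi_k})_{k=0}^T$.

*Assumption 1:* Every policy $\pi$ is irreducible and satisfies $d^\pi(s)\ge\Delta d^*(s)$ for all $s$. ⋄

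For $e\in\mathbb R^{T+1}$, define

$$\sigma_t(e)=\sum_{k<t}\beta_k(\alpha e_k-e_{k+1}).$$

For $w\ge0$, we call $e$ *$w$-admissible* if

$$e_0>e_1>\dots>e_T>0\qquad\text{and}\qquad \Delta w+\sigma_t(e)>0\quad(1\le t\le T). \tag{4}$$

For a constant step, the second condition is the strict form of (1), with $w$ in place of $W(\pi_0)$.

### A. Characterization of the Learning Curves

We begin with necessity, following [1], [6].

**Lemma 1.** *Under Assumption 1, if $W(\pi_0)\le w$ and $\pi_0$ is not optimal, then the learning curve $e$ is $w$-admissible.*

*Proof.* The definition of $D$ gives the three-point identity

$$D(p,\pi_k(s))-D(p,\pi_{k+1}(s))-D(\pi_{k+1}(s),\pi_k(s))=\beta_k\langle Q^{\pi_k}(s,\cdot),p-\pi_{k+1}(s)\rangle.$$

Let $u_k(s)=\langle Q^{\pi_k}(s,\cdot),\pi_{k+1}(s)-\pi_k(s)\rangle$. Taking $p=\pi_k(s)$ shows that $u_k(s)\ge0$, with equality only if $Q^{\pi_k}(s,\cdot)$ is constant. By (2),

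$$e_k-e_{k+1}=\langle d^{\pi_{k+1}},u_k\rangle\ge\Delta\langle d^*,u_k\rangle.$$

Taking $p=\pi^*(s)$ and averaging over $d^*$ gives

$$W(\pi_k)-W(\pi_{k+1})\ge\beta_k\big(e_k-\langle d^*,u_k\rangle\big)\ge\frac{\beta_k}{\Delta}(e_{k+1}-\alpha e_k).$$

Summing yields $\Delta w+\sigma_t(e)\ge\Delta W(\pi_t)$.

It remains to prove strictness. By (2) and irreducibility, an optimal policy has no positive advantage. If it also has full support, all its advantages vanish, and then every policy is optimal. Hence $e_0>0$ implies that no $\pi_k$ is optimal. It follows that $e_k>0$ and $W(\pi_k)>0$. It also follows that some $Q^{\pi_k}(s,\cdot)$ is nonconstant, so $e_{k+1}<e_k$. □

The constructions use two simple tools. Let $R=\max h-\min h$.

**Lemma 2.** *Let $q=\mathsf M(\theta)$. The actions whose score is at least $m>0$ below $\max\theta$ have total probability at most $R/m$ under $q$. For the point mass $\delta_a$, we have $D(\delta_a,q)\le R+\max\theta-\theta_a$.*

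*Proof.* Comparing $q$ with a point mass on a highest score gives $\max\theta-\langle\theta,q\rangle\le R$. This implies the first claim. The second follows from the definition of $D$. □

**Lemma 3.** *Let $F$ be a continuous map from the box $\{c:\|c-e\|_\infty\le\rho\}$ to $\mathbb R^{T+1}$, with $\|F(c)-c\|_\infty\le\rho$ throughout. Then $F(c)=e$ for some $c$ in the box.*

*Proof.* Apply Brouwer's theorem to $c\mapsto e+c-F(c)$. □

We can now prove the converse. In the construction, the action played at time $k+1$ is almost tied with the leader at time $k$. Nearly all of its advantage then goes into raising the highest score, which pushes the optimal action as far behind as (4) allows.

**Theorem 4.** *Let $0<\Delta<1$ and $w>0$, and let $e\in\mathbb R^{T+1}$ have $e_0>0$. For any positive step sizes, and with no normalization of the rewards, the following are equivalent.*

*(a) The vector $e$ is the learning curve of Algorithm 1 on some MDP satisfying Assumption 1, from some $\pi_0$ with $W(\pi_0)\le w$.*

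*(b) The vector $e$ is $w$-admissible.*

*(c) Statement (a) holds for the restarted version of a discounted MDP with two states, $T+2$ actions and discount factor $1-\Delta$, whose initial distribution is invariant for $\pi^*$.*

*Proof.* Clearly (c) implies (a), and (a) implies (b) by Lemma 1. Assume (b). Choose $\kappa>0$ such that

$$2\kappa\le\beta_j(e_j-e_{j+1})\quad(0\le j<T),\qquad (T+2)\kappa\le\Delta w+\sigma_t(e)\quad(0\le t\le T).$$

Choose $0<\rho<e_T$ with $8\rho B_T\le\kappa$. Let $\|c-e\|_\infty\le\rho$, and let $L>1/\Delta$ be large.

*The MDP.* The states are $x$ and $z$, and the actions are $0,\dots,T$ and $\star$. State $z$ is absorbing with reward $0$. At $x$, action $\star$ stays at $x$ with reward $0$, and action $j$ moves to $z$ with reward $-Lc_j$. Put $\eta(x)=1/(\Delta L)$.

Let $\pi^*$ play $\star$ at $x$ and agree with $\pi_0$ at $z$. This policy is optimal and leaves $\eta$ invariant. By Section II-A, the restarted version satisfies Assumption 1.

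By (3), a policy $\pi$ with gap $g$ has $V^\pi_\alpha(x)=-Lg$. Therefore

$$Q^\pi(x,j)=-Lc_j,\qquad Q^\pi(x,\star)=-L\alpha g,\qquad g=\sum_j\pi(j|x)c_j+\pi(\star|x)\,\alpha g. \tag{5}$$

In particular, $0\le g\le\max_jc_j\le2e_0$.

*The initial policy.* Set $\theta_0(z,\cdot)=0$ and $\theta_0(x,a)=-Ly_0(a)$, where

$$y_0(j)=j\kappa+\sum_{i<j}B_i(e_i-e_{i+1}),\qquad y_0(\star)=\Delta w-\kappa.$$

The highest initial score at $x$ is $0$. For $L\ge R/\kappa$, Lemma 2 gives

$$W(\pi_0)\le\frac{R+L(\Delta w-\kappa)}{\Delta L}\le w.$$

*The leaders.* Define the nominal cumulative losses

$$y_k(j)=y_0(j)+B_ke_j,\qquad y_k(\star)=y_0(\star)+\alpha\sum_{i<k}\beta_ie_i.$$

Then

$$y_k(j+1)-y_k(j)=\kappa+(B_j-B_k)(e_j-e_{j+1}).$$

This is at least $\kappa$ for $j\ge k$ and at most $-\kappa$ for $j<k$. Summation by parts gives $y_k(k)=k\kappa+\sum_{i<k}\beta_ie_{i+1}$, so

$$y_k(\star)-y_k(k)=\Delta w+\sigma_k(e)-(k+1)\kappa\ge\kappa.$$

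Thus action $k$ minimizes $y_k$, with margin at least $\kappa$.

*The actual run.* Let $g_k$ be the gap of $\pi_k$, and suppose that $|g_i-c_i|\le\rho$ for all $i<k$. By (5), the vector $-\theta_k(x,\cdot)/L$ differs from $y_k$ by at most $2\rho B_T\le\kappa/4$ in each coordinate. So action $k$ leads by at least $L\kappa/2$. Lemma 2 and the last equation in (5) give

$$|g_k-c_k|\le2e_0\big(1-\pi_k(k|x)\big)\le\frac{4e_0R}{L\kappa}\le\rho$$

for $L$ large, independently of $c$. By induction, this holds for all $k\le T$. The learning curve is continuous in $c$, so Lemma 3 provides a $c$ for which it equals $e$. □

Part (c) gives a precise sense in which $\Delta$ replaces one minus the discount factor. Every learning curve of an average-reward MDP satisfying Assumption 1 is also the normalized learning curve of a two-state MDP with discount factor $1-\Delta$.

### B. Uniform Initialization and Six Actions

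Theorem 4 uses large rewards, a chosen initial policy and a new action for each iteration. We now remove all three features. We first decompose a curve into elementary curves, and then produce each of these by reusing four actions in rotation.

*1) Staircases:* Let $0=t_0<t_1<\dots<t_m=T$. Block $i$ consists of the steps $t_{i-1}\le k<t_i$. Let $b_i=\beta_{t_{i-1}}$ be its first step size and $N_i$ the sum of its step sizes.

An *$\alpha$-staircase* is a vector $v$ with $v_0=\lambda_0>0$ and $v_{k+1}=\lambda_i$ for $k$ in block $i$, where

$$\lambda_i=\frac{\alpha b_i}{\alpha b_i+(1-\alpha)N_i}\,\lambda_{i-1}. \tag{6}$$

We also allow the last level $\lambda_m$ to be $0$ instead.

**Lemma 5.** *The cone*

$$K_\alpha=\{v:\ v_0\ge\dots\ge v_T\ge0,\ \ \sigma_t(v)\ge0\text{ for all }t\}$$

*is generated by the $\alpha$-staircases.*

*Proof.* Equation (6) says that $\sigma_t$ has the same value at the two ends of block $i$. Within a block, $\sigma_t$ can increase only at the first step. A last block of level $0$ does not decrease $\sigma_t$. Hence every staircase belongs to $K_\alpha$.

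The cone is pointed and polyhedral, so it is generated by its extreme rays. Let $v$ span one, and let $n$ be the last index with $v_n>0$. Write $\gamma_t=v_t-v_{t+1}$, with $v_{T+1}=0$.

The face on which the coordinates after $n$ vanish is the cone in $\mathbb R^{n+1}$ defined by $\gamma_t\ge0$ for $0\le t\le n$ and $\sigma_t\ge0$ for $1\le t\le n$. At least $n$ of these constraints are active at $v$.

For $t\le n$, the equality $\sigma_t=0$ forces $\gamma_t>0$. This is clear for $t=n$. For $t<n$ it follows from $0\le\sigma_{t+1}=\beta_t(\alpha v_t-v_{t+1})$. In particular, $\gamma_0>0$. Counting now shows that exactly one of $\gamma_t$ and $\sigma_t$ vanishes for each $1\le t\le n$.

So, up to time $n$, the vector $v$ drops exactly at the zeros of $\sigma_t$, and these include $0$ and $n$. Take these zeros as the block boundaries, and add a last block of level $0$ if $n<T$. This exhibits $v$ as a staircase. □

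*2) Rotating four actions:* The losses in the next lemma are nonincreasing in time. This will allow us to generate them by policy improvement elsewhere in the MDP.

**Lemma 6.** *Let the step sizes be nondecreasing, let $0.76\le\alpha<\alpha'<1$, and let $v$ be an $\alpha$-staircase. There are $\kappa>0$ and nonnegative, nonincreasing sequences $(\ell_k(a))_{k=0}^T$, for $a\in\{1,2,3,4,\circ,\star\}$, with the following properties.*

*(i) $\ell_k(\star)=\alpha'v_k$; the sequence $\ell_k(\circ)$ is constant and at most $6v_0$; and $\ell_0(a)\le v_0$ for $a=1,\dots,4$.*

*(ii) The mean of the six numbers $\ell_0(a)$ is $v_0$.*

*(iii) For each $1\le k\le T$, some $a\in\{1,2,3,4\}$ minimizes $\sum_{j<k}\beta_j\ell_j(a)$ over all six actions, with margin at least $\kappa$, and satisfies $\ell_k(a)=v_k$.*

*Proof.* Put $G_i=b_{i+1}(\lambda_i-\lambda_{i+1})>0$ for $0\le i<m$. When $i+4\le m$, put

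$$H_i=\sum_{t_i<k<t_{i+3}}\beta_k(v_{k+1}-\lambda_{i+4}).$$

An action that loses the lead after block $i$ will fall behind by $G_i$. It can recover up to $H_i$ before it is needed again, so we first show that $H_i\ge G_i$.

Every block satisfies $\lambda_j\le\alpha\lambda_{j-1}$. For $j<m$, equation (6) also gives

$$N_j\lambda_j=\frac{\alpha}{1-\alpha}G_{j-1},\qquad N_j\lambda_j\ge\alpha b_j\lambda_{j-1}.$$

Keeping only blocks $i+1$ and $i+2$ in $H_i$, and using $b_{i+2}\ge b_{i+1}$, we obtain

$$\begin{aligned}
H_i&\ge(1-\alpha^2)\big[(N_{i+1}-b_{i+1})\lambda_{i+1}+N_{i+2}\lambda_{i+2}\big]\\
&\ge(1-\alpha^2)\,\alpha N_{i+1}\lambda_{i+1}\\
&=\alpha^2(1+\alpha)G_i\ \ge\ G_i.
\end{aligned}$$

The last step uses $\alpha\ge0.76$.

Choose $\kappa>0$ so that $(T+4)\kappa$ is at most every $G_i$ and at most $(\alpha'-\alpha)\beta_0v_0$. Action $a\in\{1,2,3,4\}$ serves the blocks $i\equiv a\pmod4$. Its losses are as follows.

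- While serving block $i$, that is, for $t_{i-1}\le k\le t_i$, its loss is $\lambda_i$.
- Before its first block, its loss is $v_{k+1}$, with $(a-1)\kappa/\beta_0$ added at $k=0$.
- Between blocks $i$ and $i+4$, that is, for $t_i<k<t_{i+3}$, its loss is
$$v_{k+1}-\frac{G_i-4\kappa}{H_i}\,(v_{k+1}-\lambda_{i+4}).$$
- After its last block, its loss stays constant. If it serves no block, its loss is always $v_0$.

The fraction above lies in $[0,1]$, so these sequences are nonnegative and nonincreasing. They start at or below $v_0$, because $3\kappa\le G_0$. Define $\ell(\star)$ by (i) and the constant $\ell(\circ)$ by (ii). Then $v_0\le\ell(\circ)\le6v_0$.

To prove (iii), consider the excess

$$X_k(a)=\sum_{j<k}\beta_j\big(\ell_j(a)-v_{j+1}\big),\qquad k\ge1.$$

An action $a$ that is waiting for its first block has excess $(a-1)\kappa$. Inductively, the action serving block $i$ has excess $(i-1)\kappa$ during that block, up to and including time $t_i$. Step $t_i$ then adds $G_i$. If the action is used again, its excess decreases monotonically by a total of $G_i-4\kappa$, and reaches $(i+3)\kappa$ at time $t_{i+3}$. This closes the induction.

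An action with no remaining block has excess at least $(T+4)\kappa$, and so does $\circ$. The same is true of $\star$, since

$$X_k(\star)\ge\sigma_k(v)+(\alpha'-\alpha)\beta_0v_0.$$

Thus, for $t_{i-1}<k\le t_i$, the action serving block $i$ has excess $(i-1)\kappa$, and every other action has excess at least $i\kappa$. Its loss at time $k$ is $\lambda_i=v_k$. □

**Theorem 7.** *Let $0<\Delta\le1/5$ and $\varepsilon>0$, and let the step sizes be nondecreasing. Let $e$ be $0$-admissible, with $e_0<1/8$. There is an MDP satisfying Assumption 1, with at most $3T+4$ states, six actions and rewards in $[0,1]$, on which Algorithm 1 started from the uniform policy has learning curve exactly $e$.*

*Moreover, $W(\pi_0)\le\varepsilon$, and multiplying all step sizes by any common factor $\tau\ge1$ changes each gap by at most $\varepsilon$.*

*Proof. Step 1: decomposition.* The inequalities (4) are strict. We can therefore choose $0.76\le\alpha_1<\alpha_2<1-\Delta$ such that $e$ is interior to $K_{\alpha_1}$. By Lemma 5, $e$ is interior to the convex hull of $0$ and the $\alpha_1$-staircases with $v_0=1/8$.

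Steinitz's theorem [13] says that an interior point of the convex hull of a set in $\mathbb R^n$ is interior to the hull of at most $2n$ points of that set. Select such points $v$, at most $2T+2$ in number. On a small box $\|c-e\|_\infty\le\rho$, with $2\rho\le\varepsilon$, we can write

$$c=\sum_v\omega_v(c)\,v,$$

where the weights are positive, sum to one and are affine in $c$. Put $\omega_0=0$ if the origin is not selected.

Apply Lemma 6, with parameters $\alpha_1<\alpha_2$, to each selected staircase. Let $\kappa$ be the least of the resulting margins.

*Step 2: the MDP.* Let $\zeta>0$ be small and $L$ large. There are two terminal states, $z_+$ with reward $1$ and $z_-$ with reward $0$. At either one, every action restarts the chain from a distribution $\nu$ with probability $1/L$, and otherwise stays in place. The other states, called decision states, are of two kinds.

The *delay line* has states $y_1,\dots,y_T$. Each has three copies of an action *go* and three copies of an action *stop*. Go moves from $y_j$ to $y_{j-1}$, where $y_0$ means $z_+$. Stop moves to $z_-$ with probability $1/2$ if $j=1$, and with probability $1/4-j\zeta$ if $j\ge2$. Otherwise it moves to $z_+$.

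There is one *hub* $x_v$ for each selected staircase $v$. Action $\star$ stays at $x_v$ with probability $\alpha_2$, and otherwise moves to $z_+$. Each other action $a$ moves

- to $y_j$ with probability $4(\ell_{j-1}(a)-\ell_j(a))$, for $1\le j\le T$;
- to $z_-$ with probability $\ell_T(a)$;
- to $z_+$ with the remaining probability, which is nonnegative by Lemma 6(i).

The restart distribution is

$$\nu(x_v)=(1-\zeta)\omega_v(c),\quad \nu(z_+)=(1-\zeta)\omega_0(c),\quad \nu(y_j)=\zeta2^{-j},\quad \nu(z_-)=\zeta2^{-T}.$$

Every decision state has reward $1-\nu(z_-)$.

*Step 3: values and Assumption 1.* For a decision state $s$, let $f^\pi(s,a)$ be the probability that the first terminal state reached from $(s,a)$ is $z_-$. Let $f^\pi(s)$ be its average under $\pi(s)$. These probabilities are at most $3/4$, are continuous in $\pi$, and do not depend on $L$ or $c$. The expected time to reach a terminal state is at most $n=T+1+1/(1-\alpha_2)$.

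Every state leads to a restart. A restart reaches every state with positive probability, directly or, for $z_+$, through a hub. So every policy is irreducible.

A cycle between restarts has mean length $L+n^\pi$, where $0\le n^\pi\le n$. The renewal-reward formula gives

$$1-\nu(z_-)-J^\pi=\frac{L}{L+n^\pi}\sum_{s\text{ decision}}\nu(s)f^\pi(s). \tag{7}$$

Let $\pi^*$ play $\star$ at the hubs, go on the line, and uniformly at the terminal states. Then $f^{\pi^*}(s)=0$ at every decision state. So $\pi^*$ is optimal, and (7) is the gap of $\pi$.

Compare the expected numbers of visits per cycle under an arbitrary policy and under $\pi^*$. Their ratio is at least

- $1-\alpha_2$ at a hub;
- $1/2$ at $y_j$, since $\sum_{i\ge j}\nu(y_i)\le2\nu(y_j)$;
- $1$ at $z_-$;
- $1/4$ at $z_+$, since $f^\pi\le3/4$.

As $\Delta<1-\alpha_2<1/4$, for large $L$ we have

$$\frac{d^\pi(s)}{d^*(s)}\ge(1-\alpha_2)\frac{L}{L+n}\ge\Delta.$$

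The decision states have total $d^*$-mass at most $n/L$. Hence $W(\pi_0)\le\varepsilon$ for large $L$.

Normalize $V^\pi$ by $\langle\nu,V^\pi\rangle=0$. Then $V^\pi(z_\pm)=L(r(z_\pm)-J^\pi)$, and at each decision state

$$\big|Q^\pi(s,a)-L\big(1-J^\pi-f^\pi(s,a)\big)\big|\le n. \tag{8}$$

*Step 4: the limiting run.* Let $\bar\pi_0$ be uniform. For $k\ge1$, let $\bar\pi_k$ choose, at each decision state, an action minimizing $\sum_{i<k}\beta_if^{\bar\pi_i}(s,a)$. We show that for small $\zeta$ these minimizers are unique up to identical copies, and we identify them.

On the delay line, we claim that

$$f^{\bar\pi_k}(y_j)\in[\tfrac14-j\zeta,\ \tfrac14]\quad(k<j),\qquad f^{\bar\pi_k}(y_j)=0\quad(k\ge j). \tag{9}$$

This is immediate for $j=1$. Suppose it holds for $j-1$. It then holds at $y_j$ for $k=0$, by averaging the two actions.

At each step $i<j-1$, the loss of go at $y_j$ exceeds that of stop by an amount in $[\zeta,j\zeta]$. So stop is the strict leader at times $1,\dots,j-1$. At each step $i\ge j-1$, go is better by $1/4-j\zeta$. So go is the strict leader from time $j$ on, provided that $B_TT\zeta<\beta_0(1/4-T\zeta)$. This proves (9).

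By (9) and telescoping, each hub action $a\ne\star$ satisfies

$$|f^{\bar\pi_k}(x_v,a)-\ell_k(a)|\le T\zeta.$$

Also $f^\pi(x_v,\star)=\alpha_2f^\pi(x_v)$ for every $\pi$. We claim that

$$|f^{\bar\pi_k}(x_v)-v_k|\le T\zeta\qquad(0\le k\le T). \tag{10}$$

For $k=0$, this follows by comparing

$$(6-\alpha_2)f^{\bar\pi_0}(x_v)=\sum_{a\ne\star}f^{\bar\pi_0}(x_v,a)\qquad\text{and}\qquad(6-\alpha_2)v_0=\sum_{a\ne\star}\ell_0(a),$$

where the second identity is Lemma 6(ii). If (10) holds before time $k$, then all six cumulative losses are within $B_TT\zeta$ of those in Lemma 6. For $B_TT\zeta<\kappa/2$, the strict leader is the one in Lemma 6(iii). This gives (10) at time $k$.

*Step 5: the actual run.* Fix $\zeta$ as in Step 4, with $(T+2)\zeta\le\rho$. Run Algorithm 1 from the uniform policy with steps $\tau\beta_k$. By (8), up to a term that does not depend on $a$,

$$-\frac{\theta_k(s,a)}{\tau L}=\sum_{i<k}\beta_if^{\pi_i}(s,a)+O(1/L),$$

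uniformly in $c$ and $\tau\ge1$.

Let $L\to\infty$, and suppose that $f^{\pi_i}\to f^{\bar\pi_i}$ uniformly for $i<k$. The leaders in Step 4 are strict, so by Lemma 2 the probability that $\pi_k$ assigns to them and their copies tends to one uniformly. Hence $f^{\pi_k}\to f^{\bar\pi_k}$ uniformly. Since $\pi_0=\bar\pi_0$, this holds for all $k\le T$ by induction.

By (7) and (10), the learning curve is within $(T+1)\zeta+o(1)$ of $\sum_v\omega_v(c)v=c$. Fix $L$ so large that this error is at most $\rho$ for all $c$ and all $\tau\ge1$.

For $\tau=1$, the curve is continuous in $c$, and Lemma 3 gives a $c$ for which it equals $e$. For this $c$ and any $\tau\ge1$, the curve is within $2\rho\le\varepsilon$ of $e$. □

### C. Discussion: Exact Worst-Case Rates

Let $E_T(e_0,w)$ be the supremum of the final gap over all instances that satisfy Assumption 1, have initial gap $e_0>0$ and have $W(\pi_0)\le w$. Rewards are not normalized.

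The sequence $(\alpha/2)^ke_0$ is $0$-admissible. By convexity, every sequence that satisfies the weak form of (4) is therefore a limit of $w$-admissible sequences with the same $e_0$. By Theorem 4, for $w>0$, $E_T(e_0,w)$ is the maximum of $e_T$ under the weak form of (4).

**Corollary 8.** *For a constant step size $\beta$ and any $w>0$,*

$$E_T(e_0,w)=\min\left\{e_0,\ \frac{(1-\Delta)e_0+\Delta w/\beta}{(1-\Delta)+\Delta T}\right\}.$$

*If $\Delta\le1/5$ and $e_0<1/8$, the supremum over instances with six actions, rewards in $[0,1]$ and the uniform initial policy is at least $(1-\Delta)e_0/(1-\Delta+\Delta T)$, for every $\beta$.*

*Proof.* The constraint at time $t$ reads

$$e_t+\Delta\sum_{0<k<t}e_k\le\alpha e_0+\Delta w/\beta.$$

The case $t=T$ and monotonicity give the upper bound. Setting $e_1=\dots=e_T$ equal to that bound satisfies all the constraints. The second claim follows by taking $w=0$ and using Theorem 7. □

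After dropping $W(\pi_T)\ge0$, Theorem 4 of [1] rearranges to $e_T\le(e_0+\Delta w/\beta)/(1+\Delta T)$. Both of its terms are therefore necessary, and their constants are exact as $\Delta\to0$.

On the six-action instances, reaching a gap $\varepsilon\le e_0/2$ can take order $e_0/(\Delta\varepsilon)$ iterations, however large the constant step is. Policy iteration needs only order $\Delta^{-1}\log(e_0/\varepsilon)$. So the agreement of the two methods as $\beta\to\infty$ holds for one update but not for a whole run.

**Corollary 9.** *For arbitrary positive step sizes,*

$$\lim_{w\downarrow0}\frac{E_T(e_0,w)}{e_0}=\max_{0=t_0<\dots<t_m=T}\ \prod_{i=1}^m\frac{\alpha b_i}{\alpha b_i+\Delta N_i}.$$

*This value is at least $(1-\Delta)^T$. Equality holds if and only if $\beta_{k+1}\ge\beta_k/(1-\Delta)$ for all $k<T-1$.*

*Proof.* As $w\downarrow0$, the compact feasible sets decrease to a section of $K_\alpha$. Lemma 5 gives the formula. Blocks of length one give the product $\alpha^T$.

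Under the growth condition, a block of length $j$ has $\Delta N_i\ge\alpha b_i(\alpha^{-j}-1)$, so its factor is at most $\alpha^j$. If the condition fails at $k$, the block $\{k,k+1\}$ has factor $\alpha\beta_k/(\beta_k+\Delta\beta_{k+1})>\alpha^2$. □

The growth condition used in [6] is thus also necessary for the worst-case factor to be exactly $(1-\Delta)^T$. Taking a single block shows that any linear rate that is uniform over MDPs requires $B_T$ to grow exponentially.

### D. Discussion: The Assumptions

Steepness cannot simply be dropped. For the Euclidean proximal update, the three-point identity holds as an inequality and the divergence is at most $1$. The telescoping in Lemma 1 can then be started at iteration $1$ with $w=1$. For $T\ge2$, this excludes the flat curve in the proof of Corollary 8 once $\beta$ is large.

Theorem 7 does not fully describe the curves that start from the uniform policy. For NPG with six actions, it shows that $0$-admissibility is sufficient under its hypotheses, while Lemma 1 shows that $(\log6)$-admissibility is necessary. In (1), these conditions differ by the term $(\log6)/\beta$.

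The constructions use either large rewards or long holding times. They are consistent with bounds that depend on the reward range and the mixing time, such as that of [14].

## IV. Conclusion

We have determined exactly which finite learning curves MDM with exact evaluation can produce in irreducible average-reward MDPs, given the mismatch, the initial divergence and the step sizes. They are the curves permitted by the argument of [1]. Any further constraint on the gaps must therefore use more information about the MDP or the initial policy.

For $\Delta\le1/5$ and nondecreasing steps, every $0$-admissible curve with initial gap below $1/8$ already occurs with six actions, rewards in $[0,1]$ and uniform initialization. We do not know whether a bounded number of actions suffices for all $\Delta$ and all schedules, or which curves are possible with two actions.
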